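# LEARNING THE WHOLE KOOPMAN SPECTRUM OF A STOCHASTIC DIFFERENTIAL EQUATION WITH OPTIMAL POLYNOMIAL VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Koopman eigenvalues $\lambda_k$ of a stochastic differential equation (SDE) are its relaxation rates. The main theorem for KoopSDE estimates $\lambda_k$ from one trajectory sampled at a fixed interval $\tau$. It requires the exact eigenfunction $\phi_k$, and its asymptotic variance grows like $e^{2|\lambda_k|\tau}$. We remove both limitations for smooth, elliptic, reversible SDEs on the torus of any dimension, with unknown drift and unknown diffusion matrix. One estimator, which is given no eigenfunction, recovers all eigenvalues simultaneously with relative error $O(n^{-1/2+\eta})$, for any prescribed $\eta>0$. At every simple eigenvalue it is $\sqrt n$-asymptotically normal and attains the efficiency bound of the SDE model. This bound never exceeds the KoopSDE variance. Uniformly in $k$, it has the polynomial order
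$$|\lambda_k|^3\int\phi_k^4+\int\big[(\operatorname{tr}\mathbf H_k^2)^2-\operatorname{tr}\mathbf H_k^4\big],$$
where $\mathbf H_k$ is the Hessian of $\phi_k$. When the eigenfunctions are supplied, the optimal order falls to $\lambda_k^2$.

## 1 INTRODUCTION

A noisy dynamical system relaxes on many time scales, and most of them are shorter than the interval at which it is observed. Consider
$$dX_t=\boldsymbol b(X_t)\,dt+\boldsymbol\sigma(X_t)\,dB_t,\qquad \mathbf D=\boldsymbol\sigma\boldsymbol\sigma^\top,\tag{1}$$
with unknown coefficients and invariant measure $\mu$. We observe $Y_l=X_{l\tau}$ for $l=0,\dots,n$ and ask how accurately the eigenvalues $\lambda_k$ of the generator can be learned.

Theorem 5.2 of the KoopSDE paper (Anonymous, 2027) gives one answer. For an ergodic chain and a known real eigenfunction $\phi_k\in L^4(\mu)$ with $\int\phi_k^2\,d\mu=1$, the estimator
$$\widehat\lambda_k^{\rm R}=\frac1\tau\log\frac{\sum_{l<n}\phi_k(Y_l)\phi_k(Y_{l+1})}{\sum_{l<n}\phi_k(Y_l)^2}$$
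is strongly consistent, and $\sqrt n(\widehat\lambda^{\rm R}_k-\lambda_k)\to\mathcal N(0,W_k)$ in distribution, where
$$W_k=\frac{e^{2|\lambda_k|\tau}}{\tau^2}\int\phi_k(x)^2\operatorname{Var}\big(\phi_k(Y_1)\mid Y_0=x\big)\,\mu(dx).\tag{2}$$

For the SDEs studied below, the integral in Eq. (2) is bounded above and below uniformly in $k$. The standard error $\sqrt{W_k/n}$ is therefore small only when $|\lambda_k|$ is below about $(\log n)/(2\tau)$. This barrier applies to every method that treats the transition kernel as unrestricted (Remark 2).

An SDE has more structure, because its generator is a second-order differential operator. Finitely many slow modes determine this operator and hence all the fast modes. We quantify exactly how much that structure is worth. The contributions are the following.

- **The whole spectrum.** We construct estimators that use no eigenfunction as input and satisfy $\sup_{k\ge1}|\widehat\lambda_k/\lambda_k-1|=O(n^{-1/2+\eta})$ almost surely.
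- **Exact efficiency.** At every simple eigenvalue, $\sqrt n(\widehat\lambda_k-\lambda_k)\to\mathcal N(0,V_k)$ with $V_k\le W_k$. No estimator improves on $V_k$ in the local asymptotic minimax sense.
- **The size of the optimal variance.** We determine $V_k$ up to constants independent of $k$. It is of order $|\lambda_k|^3$ in dimension one. In higher dimensions, an additional term formed from the $2\times2$ minors of $\mathbf H_k$ can dominate.

Table 1: Asymptotic variance at a simple eigenvalue, for the SDEs of Section 3.1.

| Result | Eigenfunctions supplied | Variance |
|---|---|---|
| KoopSDE | Yes | $W_k\asymp e^{2\lvert\lambda_k\rvert\tau}$ |
| Efficiency bound for unrestricted kernels | No | $W_k$ |
| **Theorems 5.2 and 5.3 below** | No | $V_k$, optimal and polynomial in $\lvert\lambda_k\rvert$ |
| **Proposition 5.5 below** | Yes | order $\lambda_k^2$, optimal |

## 2 RELATED WORK

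**Spectral estimation for general Markov kernels.** Webber et al. (2021) prove approximation bounds and a central limit theorem for eigenvalues computed from a fixed dictionary. Christensen (2017) proves asymptotic normality and efficiency for a sieve estimator of a principal eigenvalue, with a nonparametric transition law. Kostic et al. (2023) give finite-sample spectral bounds for kernel estimators. These results control eigenvalues of a one-step operator. Passing from $e^{\lambda_k\tau}$ to $\lambda_k$ multiplies the error by $e^{|\lambda_k|\tau}/\tau$. Chaubet & Divol (2025) obtain minimax spectral rates in a different model, where the operator is determined by the density of independent observations.

**Coefficients from low-frequency data.** Recovering a diffusion from its eigenpairs goes back to Hansen et al. (1998). Gobet et al. (2004) obtained minimax coefficient rates in dimension one. Crommelin & Vanden-Eijnden (2011) fitted generators to estimated eigenpairs, and Nickl (2024) treated an isotropic diffusivity in higher dimensions. Coefficient rates are slower than $n^{-1/2}$, and they do not yield a limit law or an efficiency bound for an eigenvalue. To our knowledge, neither the efficient estimator nor the order of $V_k$ was previously known.

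**Tools from earlier work.** The pointwise recovery of an elliptic operator from derivatives of several solutions follows an idea of Bal & Uhlmann (2013). Perturbation formulas for the transition density underlie the local asymptotic normality result of Wang (2019) and the algorithms of Giordano & Wang (2024). Our likelihood correction is Le Cam's one-step method (van der Vaart, 1998). The variance calculation uses the classical Saint-Venant compatibility operator of linear elasticity.

## 3 PRELIMINARIES AND DISCUSSIONS

### 3.1 Problem Setting

The state space is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, the interval $\tau>0$ is fixed, and the initial state is arbitrary. We assume that Eq. (1) is reversible, that its coefficients are smooth, and that $\mathbf D$ is positive definite. Equivalently, its generator is
$$\mathcal L_\theta f=m^{-1}\operatorname{div}(A\nabla f),\qquad \theta=(A,m),$$
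where $m$ is a smooth positive probability density and $A$ is a smooth symmetric positive definite matrix field. Then $\mu=m\,dx$, $\mathbf D=2A/m$ and $\boldsymbol b=m^{-1}\operatorname{div}A$. The model $\Theta$ consists of all such pairs, and no bounds on them are known.

Integrals and $L^p$ norms refer to Lebesgue measure unless indicated. The constants $c,C$, and those in $\asymp$, may depend on $\theta,\tau,d$, but not on $k$ or $n$.

### 3.2 Stochastic Koopman Operator

Let $\mathcal K^t=e^{t\mathcal L_\theta}$. The operator $\mathcal K^\tau$ has a smooth, strictly positive transition density $p_\theta(x,y)$. The stationary pair density $\pi(x,y)=m(x)p_\theta(x,y)$ is symmetric.

There is an orthonormal basis of $L^2(\mu)$ consisting of smooth eigenfunctions $\phi_0=1,\phi_1,\dots$, with eigenvalues $0=\lambda_0>\lambda_1\ge\lambda_2\ge\cdots$. We write $\nu_j=e^{\lambda_j\tau}$. A *unit eigenfunction* is any real, nonconstant eigenfunction of norm one in $L^2(\mu)$.

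A *direction* is a smooth pair $h=(a,\rho)$, where $a$ is a symmetric matrix field and $\int\rho=0$. The score and the Fisher inner product are
$$S_\theta h=\frac{d}{dt}\log p_{\theta+th}\Big|_{t=0},\qquad \langle h,g\rangle_\theta=\iint (S_\theta h)(S_\theta g)\,\pi .$$

### 3.3 Infinitesimal Generator

Put $z_j=(\nabla\phi_j,\tfrac12\mathbf H_j)$, a function with values in $\mathbb R^d\oplus\mathrm{Sym}_d$. The eigenvalue equation reads
$$(\boldsymbol b,\mathbf D)\cdot z_j=\lambda_j\phi_j.\tag{3}$$

The derivative of the generator in direction $h$ is $\dot{\mathcal L}f=m^{-1}\operatorname{div}(a\nabla f)-(\rho/m)\mathcal L_\theta f$. Its matrix entries are
$$M_{ij}(h)=\int\phi_i\,\dot{\mathcal L}\phi_j\,d\mu=-\int a\nabla\phi_i\cdot\nabla\phi_j-\lambda_j\int\rho\,\phi_i\phi_j .\tag{4}$$

For a unit eigenfunction $\phi$ with eigenvalue $\lambda$, define
$$\dot\lambda_\phi(h)=-\int a\nabla\phi\cdot\nabla\phi-\lambda\int\rho\,\phi^2,\qquad V(\phi)=\sup_{h\ne0}\frac{\dot\lambda_\phi(h)^2}{\|h\|_\theta^2},\tag{5}$$
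and set $V_k=V(\phi_k)$. If $\lambda_k$ is simple, then $\dot\lambda_{\phi_k}$ is its derivative with respect to $\theta$.

## 4 METHODOLOGY

The estimator has three stages. Fix $\eta\in(0,1/4)$ and a frequency cutoff $J=\lceil n^\gamma\rceil$, where $\gamma>0$ is small and depends only on $d$ and $\eta$. *Truncation* means discarding all Fourier modes with a frequency coordinate larger than $J$ in absolute value. We write $\mathbb P_nu=n^{-1}\sum_{l<n}u(Y_l,Y_{l+1})$.

### 4.1 Learning Preliminary Eigenfunctions and Eigenvalues

Let $\widetilde\pi$ be the truncation of the symmetrized empirical measure
$$\frac1{2n}\sum_{l<n}\big(\delta_{(Y_l,Y_{l+1})}+\delta_{(Y_{l+1},Y_l)}\big),$$
and let $\widetilde m$ be its marginal. Solve the finite-rank eigenproblem
$$\int\widetilde\pi(x,y)\widetilde\phi_j(y)\,dy=\widetilde\nu_j\,\widetilde m(x)\widetilde\phi_j(x).$$
Keep all eigenpairs with $\widetilde\nu_j\neq0$, taking the eigenfunctions orthonormal in $L^2(\widetilde m\,dx)$. Form $\widetilde z_j$ from $\widetilde\phi_j$ as in Section 3.3.

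### 4.2 Learning the Drift and Diffusion Functions

At each $x$, let $(\widetilde{\boldsymbol b}(x),\widetilde{\mathbf D}(x))$ minimize
$$\sum_j\widetilde\nu_j^{\,4}\Big(v\cdot\widetilde z_j(x)-\tau^{-1}\log|\widetilde\nu_j|\;\widetilde\phi_j(x)\Big)^2\quad\text{over }v\in\mathbb R^d\oplus\mathrm{Sym}_d.\tag{6}$$
The pilot estimate $\widetilde\theta$ is the truncation of $(\widetilde m\widetilde{\mathbf D}/2,\widetilde m)$.

### 4.3 Relearning the Eigenvalues

Let $\mathcal T_J$ be the finite-dimensional space of truncated directions. Find $\widehat h\in\mathcal T_J$ from the linear system
$$\langle\widehat h,g\rangle_{\widetilde\theta}=\mathbb P_nS_{\widetilde\theta}\,g\qquad\text{for all }g\in\mathcal T_J.\tag{7}$$
Set $\widehat\theta=\widetilde\theta+\widehat h$, and let $\widehat\lambda_k$ be the $k$th eigenvalue of $\mathcal L_{\widehat\theta}$. Define $\widehat V_k$ by evaluating Eq. (5) at $\widehat\theta$, with the supremum restricted to $\mathcal T_J$.

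If a step is undefined or leaves $\Theta$, use a fixed element of $\Theta$ for $\widehat\theta$. The proof shows that, almost surely, this happens for only finitely many $n$.

**Remark 1.** Eq. (6) is a weighted, pointwise version of the KoopSDE generator loss. The weights suppress unreliable modes, so the number of eigenfunctions need not be chosen. The final eigenvalues come from the fitted generator, and the preliminary eigenvalues serve only to build it.

## 5 THEORETICAL ANALYSIS

We first identify how much information the data carry about the coefficients.

**Proposition 5.1.** *Uniformly over directions $h=(a,\rho)$,*
$$\|h\|_\theta^2\asymp\|a\|_{H^{-2}}^2+\|\operatorname{div}a\|_{H^{-2}}^2+\|\rho\|_2^2 .$$

The proof is in Appendix A.2. Although $\mathcal K^\tau$ damps high frequencies exponentially, the information about an oscillating perturbation of the coefficients decays only polynomially. The reason is that such a perturbation also changes the slow eigenfunctions.

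**Theorem 5.2.** *For every $\theta\in\Theta$ and every initial state, the estimator of Section 4 has the following properties.*

*(a) Almost surely,*
$$\sup_{k\ge1}\Big|\frac{\widehat\lambda_k}{\lambda_k}-1\Big|=O(n^{-1/2+\eta}).$$

*(b) If $k\geq1$ and $\lambda_k$ is simple, then $\widehat V_k\to V_k$ almost surely and*
$$\sqrt n\,(\widehat\lambda_k-\lambda_k)\xrightarrow{d}\mathcal N(0,V_k).$$
*For every direction $h$, the same limit law holds under $\theta+h/\sqrt n$, with centering at $\lambda_k(\theta+h/\sqrt n)$.*

*(c) If $\lambda_k$ has multiplicity $q$, then $\sqrt n(\widehat\lambda_k-\lambda_k)$ converges in distribution to the corresponding ordered eigenvalue of a centered Gaussian symmetric $q\times q$ matrix $Z$. For unit vectors $v$, $\operatorname{Var}(v^\top Zv)=V(\sum_iv_i\phi_i)$, where the sum runs over the eigenspace.*

The proof is in Appendix A.3. Part (a) needs no eigenvalue gaps. Part (b) gives the asymptotic 95% confidence interval $\widehat\lambda_k\pm1.96(\widehat V_k/n)^{1/2}$.

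**Theorem 5.3.** *For every $k\ge1$, we have $V_k\le W_k$ and $W_k\asymp e^{2|\lambda_k|\tau}$. Uniformly over unit eigenfunctions $\phi$ with eigenvalue $\lambda$ and Hessian $\mathbf H$,*
$$V(\phi)\asymp|\lambda|^3\int\phi^4+\int\big[(\operatorname{tr}\mathbf H^2)^2-\operatorname{tr}\mathbf H^4\big].\tag{8}$$
*In particular,*
$$c|\lambda|^3\le V(\phi)\le C\lambda^4\|\phi\|_4^4\le C|\lambda|^{4+d/2}.$$

The proof is in Appendix A.4. At simple eigenvalues, the new estimator is thus never asymptotically worse than the KoopSDE estimator, even though the latter is given $\phi_k$. The ratio $V_k/W_k$ decays exponentially in $|\lambda_k|$.

**Corollary 5.4.** *If $k\ge1$ and $\lambda_k$ is simple, every sequence of estimators $T_n$ satisfies*
$$\sup_h\;\liminf_{n\to\infty}\;\sup_{|t|\le1}\;n\,\mathbb E_{\theta+th/\sqrt n}\big[T_n-\lambda_k(\theta+th/\sqrt n)\big]^2\ge V_k .$$
*If infinitely many eigenvalues are simple, the corresponding local minimax risk for the loss $n\sup_k|T_{n,k}/\lambda_k-1|^2$ is infinite.*

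The proof is in Appendix A.5. The variance in Theorem 5.2(b) is therefore optimal, including its constant. The second assertion shows that the whole spectrum cannot be learned at the exact rate $n^{-1/2}$ in this sense.

**Remark 2.** The influence function of $\widehat\lambda_k^{\rm R}$ is
$$\chi_k(x,y)=(\tau\nu_k)^{-1}\phi_k(x)\big(\phi_k(y)-\nu_k\phi_k(x)\big),\qquad \iint\chi_k^2\,\pi=W_k.\tag{9}$$
For small $t$, the function $p_\theta(1+t\chi_k)$ is a transition density. Along this family, the Fisher information and the derivative of a simple $\lambda_k$ both equal $W_k$. Hence $W_k$ cannot be improved in the model of unrestricted kernels, and the entire gain comes from the SDE structure.

Finally, we return to the setting of the KoopSDE theorem, in which eigenfunctions are supplied. The upper bound here needs neither reversibility nor a compact state space.

**Proposition 5.5.** *Let Eq. (1) have an ergodic sampled chain. Let $Q$ be a compact subset of the interior of the state space on which $\mathbf D$ is uniformly positive definite. Suppose that known real eigenfunctions $\phi_1,\dots,\phi_N\in C^2\cap L^4(\mu)$ satisfy Eq. (3) on $Q$, and that $z_1(x),\dots,z_N(x)$ span $\mathbb R^d\oplus\mathrm{Sym}_d$ for every $x\in Q$.*

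*Let $\phi$ be a known real $C^2$ eigenfunction that satisfies Eq. (3) on $Q$ with eigenvalue $\lambda$, and suppose that $|\phi|$ has a positive local maximum at a point of $Q$. Then, for $\mu$-almost every initial state, $\lambda$ has a strongly consistent, $\sqrt n$-asymptotically normal estimator with variance at most $C\lambda^2$. The constant does not depend on $\phi$.*

*In the model $\Theta$, these hypotheses hold for every unit eigenfunction. The order $\lambda^2$ is then optimal, even when all eigenfunctions are known.*

The proof is in Appendix A.6.

## 6 EXAMPLES

**Scalar diffusions.** For $d=1$, the second integral in Eq. (8) vanishes. Unit eigenfunctions are uniformly bounded, by the Liouville–Green asymptotics (Olver, 1974). Hence $V_k\asymp|\lambda_k|^3\asymp k^6$, whereas $W_k$ grows exponentially in $k^2$.

**Two independent coordinates.** Take two scalar diffusions with constant diffusion coefficients and invariant densities $m_1,m_2$. Let $\phi=f_1(x_1)f_2(x_2)$, where $f_i$ is a unit eigenfunction with eigenvalue $-E_i$.

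As $E_i\to\infty$, we have $f_i=(2/m_i)^{1/2}\cos\alpha_i+o(1)$, where $\alpha_i$ is affine with slope $\omega_i\asymp\sqrt{E_i}$. This expansion may be differentiated twice, with errors $o(\omega_i)$ and $o(\omega_i^2)$. It follows that
$$\det\mathbf H=\frac{4\omega_1^2\omega_2^2}{m_1m_2}\big(\cos^2\alpha_1+\cos^2\alpha_2-1+o(1)\big).$$
For $d=2$, the second integrand in Eq. (8) is $2(\det\mathbf H)^2$. Thus $V(\phi)\asymp|\lambda|^3+E_1^2E_2^2$ for large $E_1,E_2$.

Modes with $E_1\asymp E_2$ have variance of order $\lambda^4$. Modes depending on one coordinate have variance of order $|\lambda|^3$. Both terms of Eq. (8) are therefore needed.

## 7 CONCLUSION

For smooth reversible SDEs on the torus, a fixed sampling interval imposes only a polynomial cost on learning fast relaxation rates. One estimator learns the whole spectrum at a nearly parametric relative rate and is efficient at every simple eigenvalue.

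Theorems 5.2 and 5.3 assume more about the SDE than the ergodicity used by KoopSDE, while requiring no known eigenfunction. They are asymptotic statements in fixed dimension, and we make no claim about computational cost in high dimension.

**Future work.** Without reversibility, distinct complex eigenvalues can share the same value of $e^{\lambda\tau}$, so an extension must deal with aliasing. Unbounded state spaces and sharp whole-spectrum rates under finite smoothness are also not treated here.

## A THEORETICAL PROOF

### A.1 Standard Facts and Auxiliary Lemmas

Write $E_j=|\lambda_j|$. We use the following standard facts (Davies, 1989; Gilbarg & Trudinger, 2001; Kato, 1976).

**(F1)** We have $E_j\asymp j^{2/d}$. For each integer $i$,
$$\|f\|_{H^{2i}}\asymp\|(1-\mathcal L_\theta)^if\|_{L^2(\mu)},$$
uniformly in a small $C^r$ neighborhood of $\theta$ when $r$ is large in terms of $i$. Consequently, eigenfunction expansions of smooth functions converge in every $C^s$, the norms $\|\phi_j\|_{C^s}$ grow polynomially in $j$, and
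$$\|f\|_{H^{-2}}^2\asymp\sum_i(1+E_i)^{-2}\Big(\int f\phi_i\Big)^2 .$$

**(F2)** A unit eigenfunction satisfies
$$\|\phi\|_\infty^2\le C|\lambda|^{d/2},\qquad\|\mathbf H\|_4\le C|\lambda|\|\phi\|_4,\qquad\|\nabla\phi\|_4^2\le C|\lambda|\|\phi\|_4^2 .$$
These follow from the heat kernel bound $Ct^{-d/2}$, the elliptic $W^{2,4}$ estimate, and interpolation, respectively.

**(F3)** Let $\lambda$ be a fixed eigenvalue of multiplicity $q$. As $\|h\|_{C^2}\to0$, the $q$ nearby eigenvalues of $\mathcal L_{\theta+h}$ equal $\lambda$ plus the eigenvalues of the corresponding $q\times q$ block of $M(h)$, up to $O(\|h\|_{C^2}^2)$. If $q=1$, the suitably signed eigenfunction moves by $O(\|h\|_{C^2})$ in $H^2$. These two implied constants may depend on $\lambda$. This is perturbation theory for the self-adjoint operators $m^{1/2}\mathcal L_\theta m^{-1/2}$ on $L^2(dx)$, which have the common domain $H^2$.

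**Lemma A.1.** *There is an $N$ such that $\Gamma_N(x)=\sum_{j\le N}z_j(x)z_j(x)^\top$ is positive definite for every $x$.*

*Proof.* Fix $x$. A smooth function can have any prescribed gradient and Hessian at $x$, and its eigenfunction expansion converges in $C^2$. Hence finitely many $z_j(x)$ span $\mathbb R^d\oplus\mathrm{Sym}_d$. They still span in a neighborhood of $x$. Compactness of $\mathbb T^d$ completes the proof. ∎

**Lemma A.2.** *There is an $r=r(d)\ge2$ with the following property. For $\theta'\in\Theta$ in a small $C^r$ neighborhood of $\theta$, the function $\ell_{\theta'}=\log p_{\theta'}$ is three times differentiable in $\theta'$, and*
$$\|D^i\ell_{\theta'}[h_1,\dots,h_i]\|_\infty\le C\prod_{j\le i}\|h_j\|_{C^r},\qquad i\le3.$$
*Moreover, $\int (S_\theta h)\,p_\theta\,dy=0$ and $\iint D^2\ell_\theta[h,g]\,\pi=-\langle h,g\rangle_\theta$.*

*Proof.* Choose $r$ large enough that (F1) is uniform for $|i|\le d+5$. By the spectral theorem, $\mathcal K^t_{\theta'}$ is uniformly bounded on these spaces $H^{2i}$. For $t\ge\tau/5$, it maps $H^{-2d-10}$ boundedly into $H^{2d+10}$. The parameter derivatives of $\mathcal L_{\theta'}$ are second-order differential operators. They lose two derivatives on this scale, with norms controlled by the $C^r$ norms of the directions.

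Iterate Duhamel's formula
$$\mathcal K^\tau_{\theta''}-\mathcal K^\tau_{\theta'}=\int_0^\tau\mathcal K_{\theta''}^{\tau-s}(\mathcal L_{\theta''}-\mathcal L_{\theta'})\mathcal K_{\theta'}^s\,ds .$$
This gives a third-order Taylor expansion with a fourth-order remainder. Each term is an integral of products containing at most four differential operators and at most five semigroup factors. The times in each product add up to $\tau$, so one of them is at least $\tau/5$. Every product therefore maps $H^{-2d}$ boundedly into $H^{2d}$.

Point masses are uniformly bounded in $H^{-2d}$, so the expansion and its bounds hold for the kernels in supremum norm. Since $p_\theta$ is bounded below, they pass to the logarithm. The last two identities follow by differentiating $\int p_\theta\,dy=1$. ∎

**Lemma A.3.** *Let $\mathcal U_n$ be deterministic sets of bounded functions on $\mathbb T^{2d}$, of cardinality polynomial in $n$. Almost surely, for all large $n$ and all $u\in\mathcal U_n$,*
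$$\Big|\mathbb P_nu-\iint u\,\pi\Big|\le\|u\|_\infty\, n^{-1/2}\log n .$$

*Proof.* Let $\bar u(x)=\int u(x,y)p_\theta(x,y)\,dy-\iint u\pi$. The lower bound on $p_\theta$ gives uniform geometric ergodicity. Hence $v=\sum_{i\ge0}\mathcal K^{i\tau}\bar u$ satisfies $\|v\|_\infty\le C\|u\|_\infty$. The variables
$$u(Y_l,Y_{l+1})-\iint u\pi+v(Y_{l+1})-v(Y_l)$$
are martingale differences bounded by $C\|u\|_\infty$. Azuma's inequality bounds each failure probability by $Ce^{-c\log^2n}$. A union bound and the Borel–Cantelli lemma finish the proof. ∎

### A.2 Proof of Proposition 5.1

Both $p_\theta$ and $m$ are bounded above and below. Thus $\|h\|_\theta$ is comparable to the Hilbert–Schmidt norm, on $L^2(\mu)$, of the derivative $\dot{\mathcal K}$ of $\mathcal K^\tau$. By Duhamel's formula, $\dot{\mathcal K}$ has entries $w_{ij}M_{ij}(h)$, where $w_{ij}=\int_0^\tau e^{-E_i(\tau-s)-E_js}\,ds$. Therefore
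$$\|h\|_\theta^2\asymp\sum_{i,j}w_{ij}^2\,(a_{ij}-E_j\rho_{ij})^2,\tag{10}$$
with $a_{ij}=\int a\nabla\phi_i\cdot\nabla\phi_j$ and $\rho_{ij}=\int\rho\phi_i\phi_j$.

The weights are symmetric. For $i\ge j$,
$$w_{ij}\asymp\frac{e^{-E_j\tau}}{1+E_i-E_j}\le\frac{(1+E_j)e^{-E_j\tau}}{1+E_i}.\tag{11}$$
By (F1) and Parseval's identity,
$$\sum_i\frac{a_{ij}^2}{(1+E_i)^2}\asymp\|\operatorname{div}(a\nabla\phi_j)\|^2_{H^{-2}},\qquad\sum_i\rho_{ij}^2\asymp\|\rho\phi_j\|_2^2.\tag{12}$$
We also have the pointwise identity
$$\operatorname{div}(a\nabla\phi_j)=(\operatorname{div}a,\,2a)\cdot z_j.\tag{13}$$

*Upper bound.* Bound the last factor in Eq. (10) by the symmetric expression $2a_{ij}^2+2\max(E_i,E_j)^2\rho_{ij}^2$. Summing over $i\ge j$ and using Eqs. (11) and (12) gives
$$\|h\|_\theta^2\le C\sum_j(1+E_j)^2e^{-2E_j\tau}\Big(\|\operatorname{div}(a\nabla\phi_j)\|_{H^{-2}}^2+\|\rho\phi_j\|_2^2\Big).$$
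By Eq. (13), the expression in large parentheses is at most
$$C\|\phi_j\|_{C^4}^2\big(\|a\|_{H^{-2}}^2+\|\operatorname{div}a\|_{H^{-2}}^2+\|\rho\|_2^2\big).$$
The remaining series converges by (F1).

*Lower bound.* In the row $i=0$, we have $a_{0j}=0$ and $\rho_{00}=0$. Also $w_{0j}E_j=1-\nu_j\ge1-\nu_1$ for $j\geq1$. This row alone gives $\|\rho\|_2\le C\|h\|_\theta$.

Take $N$ from Lemma A.1. For $j\le N$ and all $i$, Eq. (11) gives $w_{ij}\ge c/(1+E_i)$. Eqs. (10) and (12), together with the bound on $\rho$, yield
$$\|\operatorname{div}(a\nabla\phi_j)\|_{H^{-2}}\le C\|h\|_\theta,\qquad j\le N.$$
Finally, Eq. (13) implies
$$(\operatorname{div}a,\,2a)=\sum_{j\le N}\Gamma_N^{-1}z_j\,\operatorname{div}(a\nabla\phi_j).$$
Multiplication by the smooth functions $\Gamma_N^{-1}z_j$ is bounded on $H^{-2}$. This bounds both $\|a\|_{H^{-2}}$ and $\|\operatorname{div}a\|_{H^{-2}}$ by $C\|h\|_\theta$. ∎

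### A.3 Proof of Theorem 5.2

Write $u_n=O^*(v_n)$ if, almost surely, $|u_n|\le J^\kappa v_n$ for all large $n$, with an exponent $\kappa$ depending only on $d$. One factor of $J$ absorbs logarithms and constants depending on $\theta$. Finitely many exponents occur below. We choose $\gamma$ so that $\gamma\kappa<\eta$ for all of them. Then
$$O^*(n^{-1/2})=O(n^{-1/2+\eta}),\qquad O^*(n^{-1})=o(n^{-1/2}).$$
For any $\gamma>0$, truncating a fixed smooth function changes it by $O(n^{-1})$ in $C^r$.

**Step 1: the pilot.** Apply Lemma A.3 to the $O(J^{2d})$ Fourier modes. Since $\pi$ is symmetric,
$$\|\widetilde\pi-\pi\|_{C^2}=O^*(n^{-1/2}).$$
The same bound holds for $\widetilde m-m$, so $\widetilde m$ is eventually positive.

The normal equations of Eq. (6) are $\widetilde\Gamma\,(\widetilde{\boldsymbol b},\widetilde{\mathbf D})=\widetilde\zeta$. Here $\widetilde\Gamma$ and $\widetilde\zeta$ are the empirical versions of
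$$\Gamma=\sum_j\nu_j^4z_jz_j^\top,\qquad\zeta=\tau^{-1}\sum_j\nu_j^4\log|\nu_j|\;\phi_jz_j .$$
Eq. (3) gives $\Gamma\,(\boldsymbol b,\mathbf D)=\zeta$. The matrix $\Gamma\succeq\nu_N^4\Gamma_N$ is uniformly positive definite.

To compare the two systems, let $\mathcal B$ be the operator on $L^2(dx)$ with kernel $\pi(x,y)/\sqrt{m(x)m(y)}$. It is self-adjoint, with eigenpairs $(\nu_j,\sqrt m\,\phi_j)$. Define $\widetilde{\mathcal B}$ in the same way from $\widetilde\pi$ and $\widetilde m$. Then $\|\widetilde{\mathcal B}-\mathcal B\|_{\rm HS}=O^*(n^{-1/2})$, so both spectra eventually lie in $[-2,2]$.

Let $F(t)$ be either $t^2$ or $\tau^{-1}t^2\log|t|$. Both functions are Lipschitz on $[-2,2]$. If $\widetilde e$ and $e$ are eigenvectors of the two operators with eigenvalues $\widetilde s$ and $s$, then
$$\langle\widetilde e,(F(\widetilde{\mathcal B})-F(\mathcal B))e\rangle=(F(\widetilde s)-F(s))\langle\widetilde e,e\rangle .$$
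Summing squares over the two orthonormal eigenbases gives
$$\|F(\widetilde{\mathcal B})-F(\mathcal B)\|_{\rm HS}\le C\|\widetilde{\mathcal B}-\mathcal B\|_{\rm HS}=O^*(n^{-1/2}).$$

Put $k_x=\pi(x,\cdot)/(m(x)\sqrt{m(\cdot)})$. Then
$$\sum_j\nu_j^2F(\nu_j)\phi_j(x)\phi_j(y)=\langle k_x,F(\mathcal B)k_y\rangle,$$
and the same identity holds with tildes. Every entry of $\Gamma$ and $\zeta$ is obtained, up to a constant factor, by differentiating this kernel at most twice in each variable and setting $y=x$. The maps $x\mapsto k_x$ and $x\mapsto\widetilde k_x$ differ by $O^*(n^{-1/2})$ in $C^2(\mathbb T^d;L^2)$.

Hence $\widetilde\Gamma-\Gamma$ and $\widetilde\zeta-\zeta$ are uniformly $O^*(n^{-1/2})$, and so is $\widetilde{\mathbf D}-\mathbf D$. Let $\theta_J$ be the truncation of $\theta$. Truncation maps $L^\infty$ to $C^r$ with norm $O(J^{d+r})$, so
$$\Delta:=\theta_J-\widetilde\theta\in\mathcal T_J,\qquad\|\Delta\|_{C^r}=O^*(n^{-1/2}).\tag{14}$$

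**Step 2: the correction.** By Proposition 5.1, every $g\in\mathcal T_J$ satisfies $\|g\|_\theta\ge cJ^{-2}\|g\|_2$. On $\mathcal T_J$, the Fisher norm, the $C^r$ norm and the $\ell^1$ norm of the Fourier coefficients are therefore equivalent up to factors $O^*(1)$.

Apply Lemma A.3 to $D\ell_\theta[e]$ and $D^2\ell_\theta[e,e']$, where $e,e'$ range over a real Fourier basis of $\mathcal T_J$. By Lemma A.2, uniformly over $g,g'\in\mathcal T_J$ of unit Fisher norm,
$$\mathbb P_nS_\theta g=O^*(n^{-1/2}),\qquad\mathbb P_nD^2\ell_\theta[g,g']=-\langle g,g'\rangle_\theta+O^*(n^{-1/2}).$$
Lemma A.2 and Eq. (14) also give
$$\langle g,g'\rangle_{\widetilde\theta}=\langle g,g'\rangle_\theta+O^*(n^{-1/2}).\tag{15}$$

Define $h_n\in\mathcal T_J$ by $\langle h_n,g\rangle_\theta=\mathbb P_nS_\theta g$ for all $g\in\mathcal T_J$. Then $\|h_n\|_{C^r}=O^*(n^{-1/2})$. Expand the score around $\theta$, using $\widetilde\theta-\theta=-\Delta+O(n^{-1})$. Uniformly over unit $g\in\mathcal T_J$,
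$$\mathbb P_nS_{\widetilde\theta}\,g=\langle h_n+\Delta,g\rangle_\theta+O^*(n^{-1}).$$
By Eq. (15), the system (7) is eventually nonsingular, and $\widehat h=h_n+\Delta+O^*(n^{-1})$. Therefore
$$\widehat\theta-\theta=h_n+O^*(n^{-1})\quad\text{in }C^r.\tag{16}$$
In particular, $\widehat\theta\in\Theta$ for all large $n$.

**Step 3: part (a).** The numbers $E_k$ are the min–max values of the quotient $\int A\nabla f\cdot\nabla f\big/\int mf^2$. Replacing $\theta$ by $\widehat\theta$ multiplies this quotient by $1+O(\|\widehat\theta-\theta\|_\infty)$, uniformly in $f$. The same is then true of every $E_k$, and Eq. (16) proves (a).

**Step 4: parts (b) and (c).** Let $\phi$ be a unit eigenfunction with eigenvalue $\lambda$, and form $\chi$ from it as in Eq. (9). Duhamel's formula gives $\int\phi\,\dot{\mathcal K}\phi\,d\mu=\tau e^{\lambda\tau}\dot\lambda_\phi(h)$. Since scores have conditional mean zero,
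$$\iint\chi\,(S_\theta h)\,\pi=\dot\lambda_\phi(h)\qquad\text{for every direction }h.\tag{17}$$
Let $\psi$ be the orthogonal projection of $\chi$ onto the closure of the scores in $L^2(\pi)$. It has conditional mean zero. By Eqs. (5) and (17),
$$V(\phi)=\|\psi\|_{L^2(\pi)}^2\le\|\chi\|_{L^2(\pi)}^2.\tag{18}$$

Let $\psi_J=S_\theta g_J$ be the projection of $\chi$ onto $S_\theta\mathcal T_J$. Truncations of a smooth direction converge in $C^r$, so $\psi_J\to\psi$ in $L^2(\pi)$. Moreover,
$$\dot\lambda_\phi(h_n)=\langle g_J,h_n\rangle_\theta=\mathbb P_n\psi_J .$$

The term $l=0$ contributes $O^*(n^{-1})$ to this average. The law of $(Y_l)_{l\ge1}$ has a bounded density with respect to the stationary law. Orthogonality of martingale differences then gives
$$\mathbb E\Big[n^{-1/2}\sum_{l=1}^{n-1}(\psi_J-\psi)(Y_l,Y_{l+1})\Big]^2\le C\|\psi_J-\psi\|^2_{L^2(\pi)}\to0 .$$
Consequently,
$$\sqrt n\,\dot\lambda_\phi(h_n)=n^{-1/2}\sum_{l=1}^{n-1}\psi(Y_l,Y_{l+1})+o_P(1)\xrightarrow{d}\mathcal N(0,V(\phi)).\tag{19}$$
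The last step is the martingale central limit theorem. Its variance and Lindeberg conditions hold under the stationary law by ergodicity and square integrability. They transfer to our initial state through the bounded density.

For a simple eigenvalue, (F3) and Eq. (16) give $\widehat\lambda_k-\lambda_k=\dot\lambda_{\phi_k}(h_n)+O^*(n^{-1})$. This proves the limit law in (b).

For a multiple eigenvalue, the relevant block of $M(h_n)$ has the quadratic form $\phi\mapsto\dot\lambda_\phi(h_n)$. The expansion (19) holds jointly for finitely many $\phi$. By polarization, $\sqrt n$ times this block converges to $Z$. Fact (F3) and continuity of ordered eigenvalues prove (c).

By (F3) and Lemma A.2, replacing $\theta$ by $\widehat\theta$ changes both $\dot\lambda_{\phi_k}$ and the Fisher form by $O^*(n^{-1/2})$ on the unit Fisher sphere of $\mathcal T_J$. Hence $\widehat V_k=\|\psi_J\|^2_{L^2(\pi)}+o(1)\to V_k$ almost surely.

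Finally, Lemmas A.2 and A.3 show that the log-likelihood ratio of $\theta+th/\sqrt n$ to $\theta$ equals
$$t\sqrt n\,\mathbb P_nS_\theta h-\tfrac12t^2\|h\|_\theta^2+o_P(1).\tag{20}$$
By Eq. (17), its limiting covariance with the sum in Eq. (19) is $t\dot\lambda_{\phi_k}(h)$. This is also the limit of $\sqrt n\,(\lambda_k(\theta+th/\sqrt n)-\lambda_k(\theta))$. Le Cam's third lemma gives the last assertion of (b). ∎

### A.4 Proof of Theorem 5.3

Eqs. (9) and (18) give $V_k\le W_k$. We have $c\,m(y)\le p_\theta(x,y)\le C\,m(y)$, and $\phi_k$ has variance one under $\mu$. Therefore
$$\operatorname{Var}(\phi_k(Y_1)\mid Y_0=x)=\min_t\int(\phi_k(y)-t)^2p_\theta(x,y)\,dy\in[c,C].$$
Eq. (2) now gives $W_k\asymp e^{2|\lambda_k|\tau}$.

**Step 1: the dual norm.** Put $G=\nabla\phi\,\nabla\phi^\top$. By Proposition 5.1, $V(\phi)$ is comparable to
$$\sup_{a\neq0}\frac{(\int\operatorname{tr}(aG))^2}{\|a\|_{H^{-2}}^2+\|\operatorname{div}a\|_{H^{-2}}^2}+\lambda^2\Big\|\phi^2-\int\phi^2\Big\|_2^2.\tag{21}$$

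We compute the supremum in Fourier coordinates. Let $a_\xi$ and $G_\xi$ be the coefficients at $\xi\in2\pi\mathbb Z^d$, and write $\langle\xi\rangle^2=1+|\xi|^2$. For $\xi\neq0$, let $P=I-\xi\xi^\top/|\xi|^2$.

The decomposition $a_\xi=Pa_\xi P+(a_\xi-Pa_\xi P)$ is orthogonal for the Frobenius norm. Since $a_\xi$ is symmetric, $|a_\xi\xi|^2\asymp|\xi|^2|a_\xi-Pa_\xi P|^2$. The contribution of $\xi$ to the denominator is thus comparable to
$$\langle\xi\rangle^{-4}|Pa_\xi P|^2+\langle\xi\rangle^{-2}|a_\xi-Pa_\xi P|^2 .$$
The zero frequency contributes $|a_0|^2$. Passing to the dual norm inverts these weights. The supremum in Eq. (21) is therefore comparable to
$$\|G\|_{H^1}^2+\sum_{\xi\ne0}|\xi|^4|PG_\xi P|^2.\tag{22}$$

**Step 2: the second term of Eq. (22).** Define the Saint-Venant tensor
$$R_{ijkl}=\partial_i\partial_kG_{jl}+\partial_j\partial_lG_{ik}-\partial_i\partial_lG_{jk}-\partial_j\partial_kG_{il}.$$
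It is antisymmetric in $(i,j)$ and in $(k,l)$. To compute $|R_\xi|$, rotate coordinates so that $\xi$ lies along the first axis. Up to the antisymmetries, the only possibly nonzero components are $(R_\xi)_{1j1l}=-|\xi|^2(G_\xi)_{jl}$ with $j,l\ge2$. Hence
$$|R_\xi|^2=4|\xi|^4|PG_\xi P|^2.$$

Now substitute $G_{ij}=\partial_i\phi\,\partial_j\phi$. All terms containing third derivatives cancel, leaving
$$R_{ijkl}=2(\mathbf H_{il}\mathbf H_{jk}-\mathbf H_{ik}\mathbf H_{jl}),\qquad|R|^2=8\big[(\operatorname{tr}\mathbf H^2)^2-\operatorname{tr}\mathbf H^4\big].$$
By Parseval's identity, the sum in Eq. (22) equals $2\int[(\operatorname{tr}\mathbf H^2)^2-\operatorname{tr}\mathbf H^4]$.

**Step 3: the first term of Eq. (22).** For real vectors $u,v$, we have $2|u|^2|v|^2\le|uv^\top+vu^\top|^2\le4|u|^2|v|^2$. Applying this to each $\partial_lG$ gives
$$\|G\|_{H^1}^2\asymp\int|\nabla\phi|^2\big(|\nabla\phi|^2+|\mathbf H|^2\big).$$
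By Hölder's inequality, (F2) and $|\lambda|\ge|\lambda_1|$, this is at most $C|\lambda|^3\|\phi\|_4^4$.

For the reverse bound, the eigenvalue equation gives $\lambda^2\phi^2\le C(|\nabla\phi|^2+|\mathbf H|^2)$ pointwise. Testing the equation against $\phi^3$ gives
$$3\int\phi^2A\nabla\phi\cdot\nabla\phi=|\lambda|\int m\phi^4 .$$
Therefore
$$\|G\|_{H^1}^2\ge c\lambda^2\int\phi^2|\nabla\phi|^2\ge c|\lambda|^3\|\phi\|_4^4 .$$

The second term of Eq. (21) is at most $\lambda^2\|\phi\|_4^4$, so it is absorbed. This proves Eq. (8). The final bounds of the theorem follow from (F2), from $0\le(\operatorname{tr}\mathbf H^2)^2-\operatorname{tr}\mathbf H^4\le|\mathbf H|^4$, and from $c\le\|\phi\|_4^4\le C\|\phi\|_\infty^2$. ∎

### A.5 Proof of Corollary 5.4

We use Hájek's (1972) theorem in the following form. Suppose a one-parameter family is locally asymptotically normal at $0$ with information $I>0$, and $f$ is differentiable at $0$. Then every sequence of estimators satisfies
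$$\lim_{B\to\infty}\liminf_{n\to\infty}\sup_{|t|\le B}\;n\,\mathbb E_{t/\sqrt n}\big[T_n-f(t/\sqrt n)\big]^2\ge f'(0)^2/I .$$

Fix $h\neq0$. By Eq. (20) and the martingale central limit theorem, the family $t\mapsto\theta+th$ is locally asymptotically normal with information $\|h\|_\theta^2>0$. The resulting lower bound is $\dot\lambda_{\phi_k}(h)^2/\|h\|_\theta^2$. Absorb $B$ into $h$ and take the supremum over $h$ to obtain $V_k$.

The risk for the whole spectrum is then at least $V_k/\lambda_k^2$ for every simple $\lambda_k$. By Theorem 5.3, this is at least $c|\lambda_k|$, which is unbounded if infinitely many eigenvalues are simple. ∎

### A.6 Proof of Proposition 5.5

Let $x_*\in Q$ be the local maximum point, and change the sign of $\phi$ so that $\phi(x_*)>0$. At $x_*$ we have $\nabla\phi=0$, $\mathbf H\preceq0$ and $\operatorname{tr}(\mathbf D\mathbf H)=2\lambda\phi$. Uniform ellipticity gives
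$$|\mathbf H(x_*)|\le\operatorname{tr}(-\mathbf H(x_*))\le C|\lambda|\phi(x_*).$$

Let $z=(\nabla\phi,\tfrac12\mathbf H)$, and define the known weights
$$\beta_j=\frac{\phi_j(x_*)}{\phi(x_*)}\,z_j(x_*)^\top\Gamma_N(x_*)^{-1}z(x_*),\qquad j=1,\dots,N.$$
Compactness of $Q$ gives $|\beta_j|\le C|\lambda|$. We have $z=\sum_j(z_j^\top\Gamma_N^{-1}z)z_j$. Taking the inner product with $(\boldsymbol b,\mathbf D)$ at $x_*$ and using Eq. (3) gives the exact identity
$$\lambda=\sum_{j=1}^N\beta_j\lambda_j .$$

Use the estimator $\sum_j\beta_j\widehat\lambda_j^{\rm R}$, with each $\phi_j$ normalized in $L^2(\mu)$. It is strongly consistent by the ergodic theorem. The functions $\chi_j$ of Eq. (9) have conditional mean zero, and they are square integrable because $\phi_j\in L^4(\mu)$. Expanding the ratio and the logarithm gives
$$\sqrt n(\widehat\lambda_j^{\rm R}-\lambda_j)=\sqrt n\,\mathbb P_n\chi_j+o_P(1).$$
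Apply the martingale central limit theorem to $\sum_j\beta_j\chi_j$. For $\mu$-almost every initial state, its conditions follow from the ergodic theorem applied to the conditional second moments and their truncated tails. The limit is normal, with variance at most
$$\Big(\sum_{j=1}^N|\beta_j|\sqrt{W_j}\Big)^2\le C\lambda^2 .$$

In the model $\Theta$, take $Q=\mathbb T^d$, take $N$ from Lemma A.1, and let $x_*$ maximize $|\phi|$. For the lower bound, consider the family $((1+t)A,m)$. It leaves every eigenfunction unchanged and replaces $\lambda$ by $(1+t)\lambda$. Hájek's theorem gives the local minimax bound $\lambda^2/\|(A,0)\|_\theta^2$, whose denominator does not depend on $\phi$. ∎
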